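\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\yr}{y_{\mathrm{ref}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{BIBO stability and funnel control without growth conditions:\\
angle-bounded parabolic dynamics with unbounded\\ input and output operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
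\maketitle

\begin{abstract}
We prove Bounded-Input-Bounded-Output (BIBO) estimates for parabolic systems on Hilbert spaces with nonlinearities of arbitrary growth. Up to a shift, the dynamics are assumed to be maximal monotone, angle-bounded and strongly monotone in an energy space. This allows for an elliptic operator plus the subdifferential of any proper, lower semicontinuous convex potential. If the input and output operators are unbounded of orders $\beta,\gamma\le\frac12$ with $\beta+\gamma<1$, and the initial state is compatible, then bounds on the input and on the state space norm imply a bound on the output. The constant does not depend on the potential. The range of orders is optimal for such an estimate, and monotonicity alone does not suffice. For finitely many collocated inputs and outputs of order less than $\frac12$ and attainable reference values, we also show that the standard funnel controller is feasible without a relative degree, and that its input is bounded whenever the state is.
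\end{abstract}

\section{Introduction}

This note is concerned with two related questions on nonlinear parabolic systems which are controlled and observed at the boundary. The first is whether bounded inputs produce bounded outputs, a property known as \emph{BIBO stability}. The second is whether the \emph{funnel controller} of Ilchmann--Ryan--Sangwin \cite{IRS} keeps the tracking error within prescribed bounds by means of a bounded input; see \cite{BIR} for a survey. For systems with a relative degree, the second question essentially reduces to the first one for the internal dynamics \cite{IRS,BPS,HWD}.

BIBO stability of linear system nodes is studied in \cite{SWZ,AW}. Hastir, Hosfeld, Schwenninger and Wierzba \cite{HHSW} considered semilinear systems
\begin{equation}\label{eq:semi}
\dot x=Ax+f(x)+Bu,\qquad y=Cx,
\end{equation}
with unbounded $B$ and $C$. Their main theorem is a small-gain result, in which $A$ is exponentially stable and $f$ has a small global Lipschitz constant. They also treat a cubic heat equation in dimension $d\le3$ with bounded $B$, and they expect other odd monomials to behave alike because of the sign condition $\ip{x}{f(x)}\le0$. They name three restrictions to be overcome: global Lipschitz continuity, the requirement that $f$ take values in the state space, and exponential stability of the linear part.

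The difficulty lies in combining rough boundary inputs with fast growth. Energy estimates bound the state in the state space, see e.g.\ \cite{Schw}, but they control an unbounded output only on average in time. The Lyapunov functional in \cite[Section~5]{HHSW} amounts to testing the equation with $\dot x$. Like the classical regularity theory for gradient flows and variational inequalities \cite{Bre,Sav,AH}, this needs a forcing term which either takes values in the state space or has some regularity in time. Comparison methods \cite{MKK} need a maximum principle, and the variation of constants formula needs a growth condition.

Without a relative degree, funnel control has been established for the boundary controlled heat equation \cite{RS} and for classes of linear passive systems \cite{PRS,GHPR,HR}. The closest nonlinear result known to us is \cite{BBPR}, which treats the monodomain equations with the cubic FitzHugh--Nagumo nonlinearity and collocated inputs and outputs.

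Here we replace growth conditions by a structural condition, the \emph{angle-boundedness} of Brezis--Browder \cite{BB}. It holds for the sum of a Lipschitz, strongly monotone operator on an energy space and the subdifferential of any convex potential. Our main result, Theorem~\ref{thm:main}, concerns such systems, possibly destabilized by a linear term, with compatible initial states. If $B$ has order $\beta\in(0,\frac12]$, $C$ has order $\gamma\in[0,\frac12]$ and $\beta+\gamma<1$, then bounded inputs and bounded states give bounded outputs. These outputs are H\"older continuous with the exponent $1-\beta-\gamma$ of the linear theory, and \emph{the constant is independent of the potential}. Neumann control and trace observation correspond to $\beta=\gamma=\frac14$. BIBO stability is thereby reduced to an elementary energy estimate, and all three restrictions are removed for this class. In contrast to \cite{HHSW}, we do not treat Banach state spaces or non-parabolic dynamics.

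The independence of the potential matters for funnel control, because at each time the funnel controller is the negative gradient of a convex barrier. We include it in the nonlinearity and regard the logarithm of its gain as one more output. This gives Theorem~\ref{thm:funnel}, a funnel theorem without relative degree. It covers finitely many collocated inputs and outputs of order $\beta<\frac12$, bounded measurable disturbances of the same order, and Lipschitz references with attainable values.

Two classical ideas enter the proofs: Campanato's description of H\"older continuity by mean oscillations, with the usual iteration over scales \cite{Cam}, and a gradient inequality for logarithmic barriers which is familiar from interior point methods \cite{NN}. The new step is an estimate for time increments which involves three time scales.

Section~\ref{sec:setting} introduces the system class, and Section~\ref{sec:scales} contains the estimate for time increments. BIBO stability and its limits are the subject of Section~\ref{sec:main}. Reaction--diffusion systems, including all odd monomials in all dimensions, are treated in Section~\ref{sec:rd}. Funnel control follows in Section~\ref{sec:funnel}, and Section~\ref{sec:concl} lists open questions.

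\section{BIBO stability of monotone state space systems}\label{sec:setting}

Let $X$ and $V$ be real Hilbert spaces with norms $|\cdot|$ and $\|\cdot\|$, where $V$ is dense in $X$ and $|w|\le\|w\|$. We identify $V\subset X\subset V'$ and write $\ip{\cdot}{\cdot}$ for both the inner product of $X$ and the duality between $V'$ and $V$. The symbols $|\cdot|$ and $\ip{\cdot}{\cdot}$ are also used in Euclidean spaces. Let $U$ and $Y$ be Banach spaces. Multivalued operators are identified with their graphs. We consider
\begin{equation}\label{eq:sys}
\dot x(t)+Mx(t)\ni\omega x(t)+g(t),\qquad x(0)=x_0,\qquad y(t)=Cx(t),
\end{equation}
where $\omega\ge0$, $C\in\mathcal L(V,Y)$, and usually $g=Bu$ with $B\in\mathcal L(U,V')$.

\begin{assumption}\label{ass}
The operator $M\subset X\times X$ is maximal monotone and $D(M)\subset V$. There are $c>0$ and $\sigma\ge1$ such that all $(x_i,\xi_i)\in M$ satisfy
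\begin{align}
\ip{\xi_1-\xi_2}{x_1-x_2}&\ge c\|x_1-x_2\|^2,\tag{M1}\label{M1}\\
\ip{\xi_1-\xi_3}{x_3-x_2}&\le\sigma\ip{\xi_1-\xi_2}{x_1-x_2}.\tag{M2}\label{M2}
\end{align}
\end{assumption}

Condition \eqref{M2} is called angle-boundedness. We denote by $\overline M$ the closure of $M$ in $V\times V'$. The following standard construction provides our examples.

\begin{prop}\label{prop:class}
Let $\mathcal N:V\to V'$ be Lipschitz with constant $L$ and strongly monotone with constant $c$. Let $\Psi:V\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Then
\[
M=\{(x,\xi)\in V\times X:\ \xi-\mathcal Nx\in\partial\Psi(x)\}
\]
satisfies Assumption~\ref{ass} with $\sigma=\max\{1,L^2/(4c^2)\}$. Moreover, $\overline M=\mathcal N+\partial\Psi$, and the closure of $D(M)$ in $V$ contains $\{\Psi<\infty\}$.
\end{prop}

\begin{proof}
Let $\mathcal R:V'\to V$ be the Riesz map and $g\in V'$. For small $\tau>0$, the map $x\mapsto\operatorname{prox}_{\tau\Psi}(x-\tau\mathcal R(\mathcal Nx-g))$ is a strict contraction on $V$. Hence $\mathcal N+\partial\Psi$ is onto $V'$, and its inverse is Lipschitz by strong monotonicity. The same applies to $I+\mathcal N+\partial\Psi$, so $M$ is maximal monotone. Density of $X$ in $V'$ gives the formula for $\overline M$. The last claim follows because $D(\partial\Psi)$ is dense in $\{\Psi<\infty\}$.

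Condition \eqref{M1} is clear. Adding three subgradient inequalities shows that $\partial\Psi$ satisfies \eqref{M2} with $\sigma=1$. Finally,
\[
\ip{\mathcal Nx_1-\mathcal Nx_3}{x_3-x_2}\le-c\|x_1-x_3\|^2+L\|x_1-x_3\|\|x_1-x_2\|\le\frac{L^2}{4c}\|x_1-x_2\|^2,
\]
and \eqref{M2} follows by addition.
\end{proof}

\begin{remark}
System \eqref{eq:semi} is of this form if $f=f_0-\partial\Psi$ and $\mathcal N=\omega I-A-f_0$ is Lipschitz and strongly monotone. For large $\omega$, this is the case if $-A$ comes from a continuous, possibly nonsymmetric form on $V$ with a G\aa rding inequality, and $f_0$ is Lipschitz from $V$ to $X$ or from $X$ to $V'$, with any constant.
\end{remark}

Let $S\ge I$ be the self-adjoint operator in $X$ associated with the inner product of $V$. Let $X_\alpha$, $\alpha\in\R$, be its scale of spaces, with norms $\|w\|_\alpha=|S^\alpha w|$. Thus $V=X_{1/2}$.

\begin{definition}[Order of unboundedness]
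For $\beta,\gamma\in[0,\frac12]$ and $g\in V'$, let $[g]_\beta$ and $[C]_\gamma$ be the smallest constants in $[0,\infty]$ such that
\[
|\ip gw|\le[g]_\beta|w|^{1-2\beta}\|w\|^{2\beta},\qquad
\|Cw\|_Y\le[C]_\gamma|w|^{1-2\gamma}\|w\|^{2\gamma},\qquad w\in V\setminus\{0\}.
\]
We say that $C$ has \emph{order} $\gamma$ if $[C]_\gamma<\infty$, and that $B$ has \emph{order} $\beta$ if $\sup_{\|u\|_U\le1}[Bu]_\beta<\infty$. A state $x_0$ is \emph{$\beta$-compatible} if $(x_0,\xi_0)\in\overline M$ for some $\xi_0$ with $[\xi_0]_\beta<\infty$.
\end{definition}

Note that $[g]_\beta$ is nonincreasing in $\beta$ and that $\|g\|_{V'}\le[g]_\beta\le\|g\|_{-\beta}$. Operators in $\mathcal L(U,X_{-\beta})$ have order $\beta$, and operators in $\mathcal L(X_\gamma,Y)$ have order $\gamma$. Every $x_0\in D(M)$ is $\beta$-compatible.

If $x_0\in D(M)$ and $F:[0,T]\times X\to X$ is Lipschitz, then $\dot x+Mx\ni F(t,x)$, $x(0)=x_0$, has a unique \emph{strong solution}, that is, a Lipschitz function satisfying the inclusion almost everywhere. This follows from \cite[Lemme~3.1, Th\'eor\`eme~3.4, Proposition~3.3]{Bre} by Picard iteration and comparison with time shifts. By \eqref{M1}, strong solutions are continuous in $V$, and the difference $w$ of two strong solutions of \eqref{eq:sys} satisfies
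\begin{equation}\label{eq:energy}
\tfrac12|w(t)|^2+c\int_0^t\|w\|^2\dd r\le\tfrac12|w(0)|^2+\int_0^t\big(\omega|w|^2+\ip{g_1-g_2}{w}\big)\dd r.
\end{equation}
By Gronwall's inequality, $(x_0,g)\mapsto x$ is Lipschitz from the norm of $X\times L^2(0,T;V')$ to that of $\mathcal C([0,T];X)\cap L^2(0,T;V)$.

\begin{definition}[Solution]
For $x_0$ in the $X$-closure of $D(M)$ and $g\in L^2_{\rm loc}(\Rp;V')$, the \emph{solution} of \eqref{eq:sys} is given, on every $[0,T]$, by the continuous extension of this map.
\end{definition}

Inequality \eqref{eq:energy} persists for these solutions. In the setting of Proposition~\ref{prop:class} it also holds for variational solutions in $L^2(0,T;V)\cap H^1(0,T;V')$, which therefore coincide with ours whenever they exist.

\begin{remark}[Regularization]\label{rem:reg}
Let $(x_0,\xi_0)\in\overline M$ and $g\in L^\infty(0,T;V')$, extended by zero. Let $P_n$ be the spectral projection of $S$ for $[1,n]$. Since $M$ is maximal and strongly monotone, it is onto $X$, and we can set
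\[
g_n(t)=n\int_{t-1/n}^tP_ng(r)\dd r,\qquad \xi_{0,n}=P_n\xi_0,\qquad x_{0,n}=M^{-1}\xi_{0,n}.
\]
Then $g_n$ is Lipschitz in $X$ and $g_n\to g$ in $L^2(0,T;V')$. By \eqref{M1}, $x_{0,n}\to x_0$ in $V$. As $P_n$ is a contraction on both $X$ and $V$, we have $[g_n(t)]_\beta\le\esssup_r[g(r)]_\beta$ and $[\xi_{0,n}]_\beta\le[\xi_0]_\beta$.
\end{remark}

\begin{definition}[$L^\infty$-BIBO stability]
System \eqref{eq:sys} with $g=Bu$ is \emph{$L^\infty$-BIBO stable from $x_0$} if for every $c_U>0$ there is $c_Y>0$ such that $\|u\|_{L^\infty(0,T;U)}\le c_U$ implies $\|y\|_{L^\infty(0,T;Y)}\le c_Y$, for all $T>0$.
\end{definition}

For $x_0=0$ this is the notion of \cite{HHSW}, applied to the above solutions.

\section{Time increments on three scales}\label{sec:scales}

We formulate the main estimate for a single trajectory. The function $\mu$ below vanishes in the proof of BIBO stability. In Section~\ref{sec:funnel} it accounts for the time dependence of the funnel.

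Let $J=(-\infty,T]$, and let $x\in\mathcal C(J;V)$ be Lipschitz in $X$. Suppose that
\[
\dot x+\eta=G\quad\text{with }\eta,G\in L^\infty(J;X),
\]
and let $0\le\mu\in L^\infty(J)$. For $h>0$ and $r<t$ in $J$, put
\begin{align*}
o(h)&=\sup\{|x(t_1)-x(t_2)|:\ t_1,t_2\in J,\ |t_1-t_2|\le h\},\\
E(r,t)&=\ip{\eta(t)-\eta(r)}{x(t)-x(r)}+(t-r)(\mu(r)+\mu(t)).
\end{align*}

\begin{prop}\label{prop:core}
Let $\beta\in(0,\frac12]$ and $c,\sigma,\Lambda>0$. Suppose that the following hold for all times outside a null set.
\begin{itemize}
\item[(a)] $E(r,t)\ge c\|x(t)-x(r)\|^2$ if $r<t\le r+1$.
\item[(b)] If $q<r<t\le q+1$, then
\[
\ip{\eta(q)-\eta(t)}{x(t)-x(r)}\le\sigma E(q,r)+(t-q)(\mu(q)+\mu(r)+\mu(t)).
\]
\item[(c)] $[G(t)]_\beta\le\Lambda$, $o(1)\le\Lambda$, and $\int_{t-h}^t\mu\dd r\le\Lambda o(h)+\Lambda^2h$ for $0<h\le1$.
\end{itemize}
Then there is $K=K(c,\sigma,\beta)$ such that, for all $t\in J$ and $0<h\le1$,
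\begin{equation}\label{eq:core}
o(h)\le K\Lambda h^{1-\beta},\qquad \frac1h\int_{t-h}^tE(r-h,r)\dd r\le K\Lambda^2h^{1-2\beta}.
\end{equation}
\end{prop}

\begin{proof}
The constants $K$ and those implied by $\lesssim$ depend only on $c,\sigma,\beta$. Young's inequality with weights $\beta$, $\frac12-\beta$ and $\frac12$ gives
\begin{equation}\label{eq:young}
2\Lambda|w|^{1-2\beta}\|w\|^{2\beta}\le\frac c2\|w\|^2+\frac{|w|^2}{4H}+K\Lambda^2H^{1-2\beta},\qquad w\in V,\ H>0.
\end{equation}
For $0<H\le1$ set $R(H)=\Lambda^2H^{2-2\beta}+\Lambda H\,o(H)$. By (c), the integral of $\mu$ over an interval of length at most $H$ is at most $R(H)/H$.

\emph{Step 1: propagation of increments.}
Let $0<\ell\le H\le1$ and $w(r)=x(r)-x(r-\ell)$. The equation gives
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dr}|w|^2+E(r-\ell,r)=\ip{G(r)-G(r-\ell)}{w}+\ell(\mu(r)+\mu(r-\ell)).
\]
By \eqref{eq:young} and (a), the first term on the right is at most $\frac12E(r-\ell,r)+|w|^2/(4H)+K\Lambda^2H^{1-2\beta}$. For $a<b\le T$ with $b-a\le H$, Gronwall's inequality yields
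\begin{equation}\label{eq:prop}
|x(b)-x(b-\ell)|^2+\int_a^bE(r-\ell,r)\dd r\le2|x(a)-x(a-\ell)|^2+KR(H).
\end{equation}

\emph{Step 2: comparison of three scales.}
Let $N\ge2$ be an integer, and let
\[
0<L\le 1/N,\qquad H=NL,\qquad 0<h\le L/N.
\]
Fix $t\in J$ and put $I=(t-h-H,t-h)$. For $r\in I$ and $\tau\in(0,h)$, now let $w=x(r+\tau)-x(r)$. We use the equation at the times $r+\tau$ and $r-\ell$, where $\ell\in(0,L)$. For almost all $(r,\tau,\ell)$,
\begin{equation}\label{eq:three}
\begin{split}
\tfrac12\partial_\tau|w|^2={}&\ip{\eta(r-\ell)-\eta(r+\tau)}{w}\\
&+\ip{G(r+\tau)-G(r-\ell)}{w}+\ip{\dot x(r-\ell)}{w}.
\end{split}
\end{equation}
By (b), the first term on the right is at most
\[
\sigma E(r-\ell,r)+2L\big(\mu(r-\ell)+\mu(r)+\mu(r+\tau)\big).
\]
By \eqref{eq:young} and (a), the second is at most
\[
\tfrac12E(r,r+\tau)+\frac{o(L)^2}{4H}+K\Lambda^2H^{1-2\beta}.
\]
We apply \eqref{eq:prop} with the shifts $\ell$ and $\tau$, both at most $L$. It shows that the mean over $r\in I$ of each of these two bounds is at most $K(o(L)^2+R(H))/H$. The mean of the third term over $\ell\in(0,L)$ equals
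\[
L^{-1}\ip{x(r)-x(r-L)}{w}\le L^{-1}o(L)\,o(L/N).
\]
Take the mean of \eqref{eq:three} in $\ell$ and $r$, and integrate over $\tau\in(0,h)$. Since $h/H\le N^{-2}$ and $h/L\le N^{-1}$,
\[
\frac1H\int_I|x(r+h)-x(r)|^2\dd r\lesssim N^{-2}o(L)^2+N^{-1}o(L)\,o(L/N)+R(H).
\]
On the other hand, \eqref{eq:prop} with $\ell=h$, $a=r+h$ and $b=t$ gives
\[
|x(t)-x(t-h)|^2\le2|x(r+h)-x(r)|^2+KR(H),\qquad r\in I.
\]
We combine the last two inequalities, take the supremum over $t$ and $h$, and absorb the factor $o(L/N)$ by Young's inequality. The result is
\[
o(L/N)^2\lesssim N^{-2}o(L)^2+R(NL).
\]

\emph{Step 3: iteration.}
Since $o(NL)\le No(L)$, we have $R(NL)\le N^{-2}o(L)^2+2N^6\Lambda^2L^{2-2\beta}$. Hence
\[
o(L/N)\le K_1N^{-1}o(L)+K_1N^3\Lambda L^{1-\beta},
\]
with $K_1$ independent of $N$. Fix $N$ such that $K_1N^{-\beta}\le\frac12$. The numbers $a_j=N^{j(1-\beta)}o(N^{-j})$ satisfy $a_1\le N\Lambda$ and $a_{j+1}\le\frac12a_j+K_1N^4\Lambda$. Thus $\sup_ja_j\lesssim\Lambda$. As $o$ is nondecreasing, this proves the first estimate in \eqref{eq:core}. It follows that $R(h)\lesssim\Lambda^2h^{2-2\beta}$, and \eqref{eq:prop} with $\ell=H=h$ gives the second.
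\end{proof}

To pass from means to pointwise values we use a simple form of Campanato's criterion.

\begin{lemma}\label{lem:camp}
Let $z\in\mathcal C(J;Y)$, $\theta>0$ and $\rho\ge0$. Suppose that
\[
\frac1h\int_{t-h}^t\|z(r)-z(r-h)\|_Y\dd r\le\rho h^\theta,\qquad t\in J,\ 0<h\le1.
\]
Then, for the same $t$ and $h$ and a constant $K_\theta$ depending only on $\theta$,
\[
\|z(t)-z(t-h)\|_Y\le K_\theta\rho h^\theta,\qquad \|z(t)\|_Y\le K_\theta\rho+\int_{t-1}^t\|z\|_Y\dd r.
\]
\end{lemma}

\begin{proof}
Let $z_h(t)$ be the mean of $z$ over $(t-h,t)$. Then $\|z_h(t)-z_h(t-h)\|_Y\le\rho h^\theta$ and $z_{2h}(t)-z_h(t)=\frac12(z_h(t-h)-z_h(t))$. Summation over the scales $2^{-j}h$ gives $\|z(t)-z_h(t)\|_Y\le K_\theta\rho h^\theta$. Both claims follow after enlarging $K_\theta$.
\end{proof}

\section{Nonlinearities of arbitrary growth}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
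Let Assumption~\ref{ass} hold, and let $\beta\in(0,\frac12]$ and $\gamma\in[0,\frac12]$ satisfy $\beta+\gamma<1$. There is a constant $K$, depending only on $c,\sigma,\beta,\gamma$, with the following property. Let $C$ have order $\gamma$, let $(x_0,\xi_0)\in\overline M$ and $g\in L^\infty(0,T;V')$, and let $x$ be the solution of \eqref{eq:sys}. Suppose that
\[
\Lambda:=\esssup_{0<t<T}\,[g(t)]_\beta+[\xi_0]_\beta+\omega\max_{0\le t\le T}|x(t)|<\infty.
\]
Then $y=Cx$ has a continuous representative with $y(0)=Cx_0$, and
\begin{equation}\label{eq:main}
\|y(t)-y(r)\|_Y\le K[C]_\gamma\,\Lambda\,\min\{1,|t-r|\}^{1-\beta-\gamma},\qquad r,t\in[0,T].
\end{equation}
Moreover,
\begin{equation}\label{eq:res}
|x(t)-(I+hM)^{-1}x(t)|\le K\Lambda h^{1-\beta},\qquad t\in[0,T],\ 0<h\le1.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat the strong solutions belonging to the data of Remark~\ref{rem:reg}. Indeed, these converge in $\mathcal C([0,T];X)$, and their outputs converge in $L^2(0,T;Y)$. By \eqref{eq:main} the outputs are equicontinuous, so they converge uniformly.

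Let $x$ be such a strong solution, with $(x_0,\xi_0)\in M$. Put $G=\omega x+g$ and $\eta=G-\dot x$. For $t<0$, put $x=x_0$ and $\eta=G=\xi_0$. Then $\eta(t)\in Mx(t)$ almost everywhere in $J$. By \eqref{M1},
\[
\tfrac{\mathrm d}{\mathrm dt}|x-x_0|^2+c\|x-x_0\|^2\le\Lambda^2/c.
\]
Consequently,
\begin{equation}\label{eq:mean}
|x(t)-x_0|\le\Lambda/c,\qquad\int_{t-1}^t\|x-x_0\|^2\dd r\lesssim\Lambda^2.
\end{equation}
Thus Proposition~\ref{prop:core} applies with $\mu=0$ and with $(1+2/c)\Lambda$ in place of $\Lambda$, since (a) and (b) are \eqref{M1} and \eqref{M2}. By H\"older's inequality and \eqref{eq:core},
\begin{align*}
\frac1h\int_{t-h}^t\|y(r)-y(r-h)\|_Y\dd r
&\le[C]_\gamma\,o(h)^{1-2\gamma}\Big(\frac1{ch}\int_{t-h}^tE(r-h,r)\dd r\Big)^{\gamma}\\
&\lesssim[C]_\gamma\Lambda\,h^{(1-\beta)(1-2\gamma)+(1-2\beta)\gamma}
=[C]_\gamma\Lambda\,h^{1-\beta-\gamma}.
\end{align*}
Lemma~\ref{lem:camp} for $z=y-Cx_0$, together with \eqref{eq:mean}, gives \eqref{eq:main}.

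For \eqref{eq:res}, let $(v,\hat\xi)\in M$ satisfy $v+h\hat\xi=x(t)$. Put $a=|x(t)-v|$, $o=o(h)$ and $w=x(\cdot)-v$. On $[t-h,t]$ we have $|w|\le a+o$ and $\ip{\hat\xi}{w}\ge a(a-o)/h$, as well as
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dr}|w|^2+c\|w\|^2+\ip{\hat\xi}{w}\le\ip Gw.
\]
Integration and \eqref{eq:young} with $H=h$ yield
\[
a(a-o)\le\tfrac12\big((a+o)^2-a^2\big)+\tfrac14(a+o)^2+K\Lambda^2h^{2-2\beta}.
\]
Hence $a\lesssim o+\Lambda h^{1-\beta}\lesssim\Lambda h^{1-\beta}$.
\end{proof}

It remains to bound the state in $X$. We call \eqref{eq:sys} \emph{coercive on} $Z\subset V$ if for every $v\in D(M)$ there are $\delta,c_0>0$ such that
\begin{equation}\label{eq:coer}
\ip{\xi-\omega x}{x-v}\ge\delta\|x-v\|^2-c_0\qquad\text{for all }(x,\xi)\in M\text{ with }x\in Z.
\end{equation}
This is automatic for $\omega=0$. For $\omega>0$ it may be due to the nonlinearity alone.

\begin{cor}\label{cor:bibo}
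Let $M,\beta,\gamma,C$ be as in Theorem~\ref{thm:main}, let $B$ have order $\beta$, and let $x_0$ be $\beta$-compatible. If \eqref{eq:sys} with $g=Bu$ is $L^\infty$-BIBO stable from $x_0$ for the output $x\in X$, then it is so for the output $Cx$. If the system is coercive on $V$, then both properties hold, and there are $K_1,K_2$ independent of $u$ and $T$ such that
\[
\|y\|_{L^\infty(0,T;Y)}\le K_1\|u\|_{L^\infty(0,T;U)}+K_2.
\]
\end{cor}

\begin{proof}
The first claim is \eqref{eq:main} with $r=0$. For the second, fix $v\in D(M)$. By \eqref{eq:coer}, strong solutions satisfy
$\frac{\mathrm d}{\mathrm dt}|x-v|^2+\delta|x-v|^2\le2c_0+\|g\|_{V'}^2/\delta$.
By Remark~\ref{rem:reg}, every solution therefore obeys
\[
|x(t)-v|^2\le|x_0-v|^2+2c_0/\delta+\delta^{-2}\|g\|^2_{L^\infty(0,t;V')}.
\]
Insert this into $\Lambda$.
\end{proof}

The range of orders cannot be enlarged.

\begin{theorem}\label{thm:range}
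Let $S$ be unbounded and $\beta,\gamma\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $K$ such that, for all convex, lower semicontinuous $\Psi:V\to[0,\infty]$ with $\Psi(0)=0$ and all $g\in L^\infty(\Rp;X)$, the solution of $\dot x+Sx+\partial\Psi(x)\ni g$, $x(0)=0$, satisfies
\[
\sup_{t\ge0}\|x(t)\|_\gamma\le K\|g\|_{L^\infty(\Rp;X_{-\beta})}.
\]
\item[(ii)] $\beta\le\frac12$, $\gamma\le\frac12$ and $\beta+\gamma<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii). If $\beta=0$, we may increase it slightly. Then (i) is Theorem~\ref{thm:main} with $c=\sigma=1$, $\omega=0$ and $\xi_0=0$.

Assume (i). Choose $\lambda_1\ge2$, $\lambda_{k+1}>2\lambda_k$, and unit vectors $e_k\in V$ with spectral support in $[\lambda_k,2\lambda_k]$. Let $v=e_1+e_k$, and let $\Psi$ vanish on $\R v$ and equal $\infty$ elsewhere. For constant $g$, the solution tends to $\ip gv\,v/\|v\|^2$. Therefore $\|v\|_\beta\|v\|_\gamma\le K\|v\|^2$. Letting $k\to\infty$ shows that $\max\{\beta,\gamma\}\le\frac12$.

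The case $\beta=\gamma=\frac12$ fails already for $\Psi=0$; this is the classical lack of maximal regularity in the supremum norm \cite{Bai}. Explicitly, let $g=Se_k$ on $(1-2/\lambda_k,1-1/\lambda_k)$ for $k\le n$, and $g=0$ otherwise. Then $\|g(t)\|_{-1/2}\le1$, whereas
$x(1)=\sum_{k\le n}(\mathrm e^{-S/\lambda_k}-\mathrm e^{-2S/\lambda_k})e_k$
has $V$-norm at least $(\mathrm e^{-2}-\mathrm e^{-4})\sqrt n$.
\end{proof}

At the excluded corner, an arbitrarily small nonlinearity can destroy BIBO stability even for finitely many inputs and outputs.

\begin{example}
Fix $L\in(0,1)$ and let $U=\R^3$. For $j\ge1$ put $n=64^j$ and $\varepsilon=2^{-j}$, and enumerate the grid $\{\frac1n,\frac2n,\dots,1\}^3$ as $u_1,\dots,u_{n^3}$. The $j$-th block has states $q\in\R^3$ and $z_1,\dots,z_{n^3}\in\R$, starting at zero, with
\[
m_j^{-1}\dot q=-q+\varepsilon u,\qquad
2^{-k}\dot z_k=-z_k+L\Big(\frac{\varepsilon}{2n}-|q-\varepsilon u_k|\Big)_+,\qquad
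y_j=\varepsilon n^{-3/2}\sum_kz_k.
\]
The rate $m_j\ge1$ is chosen below. Let $y=\sum_jy_j$. Let $V$ be the $\ell^2$-space of all coordinates, and $X$ the $\ell^2$-space with weights $m_j^{-1}$ and $2^{-k}$. Then $B\in\mathcal L(\R^3,V')$ and $C\in\mathcal L(V,\R)$. In each block the nonlinear terms are nonzero on disjoint open balls which omit $0$. They thus define an $L$-Lipschitz map $V\to V'$ vanishing at $0$, and Assumption~\ref{ass} holds by Proposition~\ref{prop:class}. Without these terms, $\|x(t)\|\le\|u\|_\infty$.

Given $j$, let $u=u_k$ on $(1-2^{1-k},1-2^{-k})$ for $k\le n^3$, and $u=0$ otherwise. As $m_j\to\infty$, we have $q\to\varepsilon u$ boundedly almost everywhere, and so $z_k(1)\to L\varepsilon(\mathrm e^{-1}-\mathrm e^{-2})/(2n)$. Fix $m_j$ such that $z_k(1)\ge L\varepsilon/(10n)$ for all $k$. Then $y_j(1)\ge L\varepsilon^2\sqrt n/10=2^jL/10$. All $y_i$ are continuous and nonnegative, and $|u|\le\sqrt3$. Hence the system is not $L^\infty$-BIBO stable.
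\end{example}

Neither monotonicity nor the sign condition $\ip{x}{f(x)}\le0$ can replace \eqref{M2}. The following example uses the obstruction for groups from \cite{SWZ}, which is recalled in \cite[Section~3]{HHSW}.

\begin{example}
Let $X=L^2(\mathbb T)$ with $\mathbb T=\R/\mathbb Z$, and let $S$ be multiplication by $a(\zeta)=\zeta^{-1/4}$, $0<\zeta\le1$. Take $A=-S$ and $f(x)=-\partial_\zeta x$ on $H^1(\mathbb T)$, so that $\ip{x}{f(x)}=0$. Let $\bar a$ be the mean of $a$. Multiplication by $\exp\int_0^\zeta(a-\bar a)$ is an isomorphism of both $X$ and $H^1(\mathbb T)$, and it transforms $M=\partial_\zeta+a$ into $\partial_\zeta+\bar a$. Hence $-M$ generates a group $\mathcal T(t)$, and $M$ is maximal monotone and satisfies \eqref{M1}.

Let $\omega=0$ and $B=I$. For $w\in H^1(\mathbb T)$, the input $u(t)=\mathcal T(t)w$ is bounded by $|w|$ and produces $x(t)=t\mathcal T(t)w$. Since $\mathcal T(1)$ is invertible on $X$ and on $H^1(\mathbb T)$, BIBO stability from $0$ fails for every $C\in\mathcal L(V,\R)$ which is not bounded on $X$.
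\end{example}

\section{Reaction--diffusion systems with boundary control}\label{sec:rd}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\nu$, where $d\ge1$ is arbitrary. For an $\R^N$-valued state, consider
\begin{equation}\label{eq:rd}
\left\{
\begin{aligned}
&\partial_tx=\operatorname{div}a(\zeta,\nabla x)-\nabla W(x)+f_0(x,\nabla x)+u_\Omega&&\text{in }\Omega,\\
&a(\zeta,\nabla x)\nu+\nabla W_\partial(x)=u_\partial&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
We assume that
\begin{itemize}
\item $a$ is measurable in $\zeta$, uniformly Lipschitz and uniformly strongly monotone in its second argument, and $a(\zeta,0)=0$;
\item $f_0$ is globally Lipschitz, with any constant;
\item $W,W_\partial:\R^N\to[0,\infty)$ are convex and vanish at $0$, and $W(z)/|z|^2\to\infty$ as $|z|\to\infty$.
\end{itemize}
There is no upper bound on $W$ or $W_\partial$. The system need not be a gradient flow, nor satisfy a maximum principle, and it may be unstable without the term $\nabla W$.

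We interpret \eqref{eq:rd} through Proposition~\ref{prop:class}, with $X=L^2(\Omega;\R^N)$, $V=H^1(\Omega;\R^N)$ and
\begin{gather*}
\ip{\mathcal Nx}{w}=\int_\Omega a(\zeta,\nabla x):\nabla w+(\omega x-f_0(x,\nabla x))\cdot w,\\
\Psi(x)=\int_\Omega W(x)+\int_{\partial\Omega}W_\partial(x),\qquad
\ip{Bu}{w}=\int_\Omega u_\Omega\cdot w+\int_{\partial\Omega}u_\partial\cdot w.
\end{gather*}
Here $u=(u_\Omega,u_\partial)\in U=L^2(\Omega;\R^N)\times L^2(\partial\Omega;\R^N)$. The map $\mathcal N$ is strongly monotone for large $\omega$, and $\Psi$ is lower semicontinuous by Fatou's lemma. Moreover $0\in D(M)$.

\begin{cor}\label{cor:rd}
There is $K$ such that, for $x_0=0$ and all $u\in L^\infty(\Rp;U)$, the solution of \eqref{eq:rd} satisfies
\[
\sup_{t\ge0}\|x(t)\|_{H^1(\Omega)}+\sup_{t\ne r}\frac{\|x(t)-x(r)\|_{L^2(\partial\Omega)}}{|t-r|^{1/2}}\le K(1+\|u\|_\infty).
\]
In particular, \eqref{eq:rd} is $L^\infty$-BIBO stable from $0$ for every $C\in\mathcal L(V,Y)$.
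\end{cor}

\begin{proof}
The trace inequality $\|w\|^2_{L^2(\partial\Omega)}\le K|w|\|w\|$, see \cite[Theorem~1.5.1.10]{Gri}, shows that $B$ and the trace have order $\frac14$. For $v\in D(M)$ and $(x,\xi)\in M$,
\[
\ip{\xi-\omega x}{x-v}\ge\ip{\mathcal Nx-\omega x}{x-v}+\Psi(x)-\Psi(v)\ge\frac c2\|x-v\|^2-K_v(1+|x|^2)+\int_\Omega W(x).
\]
Since $W$ is superquadratic, the system is coercive on $V$. Corollary~\ref{cor:bibo} bounds $|x(t)|$. Now apply Theorem~\ref{thm:main} with $\beta=\frac14$ and $\gamma\in\{\frac14,\frac12\}$.
\end{proof}

For odd monomials, \eqref{eq:res} also gives access to outputs which are not bounded on $V$. This confirms the expectation expressed in \cite[Section~5]{HHSW}, and extends it to boundary control.

\begin{cor}
Let $k\ge1$ be an integer and $\lambda\ge0$. Consider the scalar equation
\[
\partial_tx=\Delta x+\lambda x-x^{2k+1}+u_\Omega,\qquad\partial_\nu x=u_\partial,\qquad x(0)=0.
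\]
For every $\gamma<\frac34$ there is $K$ with $\sup_t\|x(t)\|_\gamma\le K(1+\|u\|_\infty)$. If $u_\partial=0$, this holds for every $\gamma<1$. In these ranges the system is $L^\infty$-BIBO stable from $0$ for all $C\in\mathcal L(X_\gamma,Y)$.
\end{cor}

\begin{proof}
Take $\omega=1+\lambda$, so that $\mathcal N=S=I-\Delta$ with Neumann boundary conditions. The resolvents $(I+\varepsilon S)^{-1}$ do not increase $\int_\Omega x^{2k+2}$. By \cite[Proposition~2.17]{Bre}, $v\mapsto Sv+v^{2k+1}$ with domain $D(S)\cap L^{4k+2}(\Omega)$ is therefore maximal monotone in $X$, and $|Sv|\le|Sv+v^{2k+1}|$. This operator is contained in $M$, and hence equals $M$.

Take $\beta=\frac14$, or any $\beta\in(0,\frac14]$ if $u_\partial=0$. By Corollary~\ref{cor:rd}, $\Lambda\le K(1+\|u\|_\infty)$. Let $Q_j$ be the spectral projection of $S$ for $[2^j,2^{j+1})$, $j\ge0$. With $h=2^{-j}$ and $v=(I+hM)^{-1}x(t)$, estimate \eqref{eq:res} gives
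\[
|Q_jx(t)|\le|x(t)-v|+h|Sv|\le2|x(t)-v|\le K\Lambda2^{-j(1-\beta)}.
\]
Summation bounds $\|x(t)\|_\gamma$ for $\gamma<1-\beta$. By interpolation, $x$ is also continuous in these spaces.
\end{proof}

\section{An application to funnel control}\label{sec:funnel}

\subsection{Funnel control for collocated systems without relative degree}

Let $B\in\mathcal L(\R^m,V')$, with adjoint $B^*\in\mathcal L(V,\R^m)$. We now regard $g$ as a disturbance and consider the closed loop
\begin{equation}\label{eq:cl}
\left\{
\begin{aligned}
&\dot x+Mx\ni\omega x+Bu+g,\qquad x(0)=x_0,\qquad y=B^*x,\\
&u=-\frac{e}{1-\phi^2|e|^2},\qquad e=y-\yr.
\end{aligned}\right.
\end{equation}
A \emph{solution} is a pair $(x,u)$ with $u\in L^2_{\rm loc}(\Rp;\R^m)$, such that $x$ is the solution for the forcing $Bu+g$, and both $\phi|e|<1$ and the feedback law hold almost everywhere.

\begin{assumption}\label{ass:f}
For some $\beta\in(0,\frac12)$ the following hold.
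\begin{enumerate}
\item $B$ has order $\beta$, $x_0$ is $\beta$-compatible, and $g\in L^\infty(\Rp;V')$ satisfies $\esssup_t[g(t)]_\beta<\infty$.
\item $\yr\in W^{1,\infty}(\Rp;\R^m)$ takes values in the closure of $B^*D(M)$.
\item $\phi\in W^{1,\infty}(\Rp)$, $\inf\phi>0$, and $\phi(0)|B^*x_0-\yr(0)|<1$.
\end{enumerate}
\end{assumption}

The second condition says that the reference values are attainable. Some such condition is needed, since $M$ may encode state constraints.

\begin{theorem}\label{thm:funnel}
Let Assumptions~\ref{ass} and~\ref{ass:f} hold.
\begin{enumerate}
\item System \eqref{eq:cl} has a unique solution on $\Rp$. The state is continuous in $V$, the input is continuous, and $\phi(t)|e(t)|<1$ for all $t\ge0$.
\item If $x$ is bounded in $X$, then $\sup_{t\ge0}\phi(t)|e(t)|<1$, the input $u$ is bounded, and $x$ is bounded in $V$.
\item The state is bounded in $X$ if the system is coercive on $\{x\in V:|B^*x|\le\rho\}$ for every $\rho>0$.
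\end{enumerate}
\end{theorem}

The output is bounded by the first statement. So the role of BIBO stable internal dynamics is played here by the property that bounded outputs imply bounded states in $X$.

\begin{proof}
On the open unit ball of $\R^m$ define
\[
\kappa(s)=-\log(1-|s|^2),\qquad p(s)=\tfrac12\nabla\kappa(s)=\frac{s}{1-|s|^2}.
\]
With $s=\phi e$, the feedback reads $u=-p(s)/\phi$, and $\mathrm e^{\kappa(s)}$ is its gain. The derivative of $p$ is $\mathrm e^\kappa I+\frac12\nabla\kappa\nabla\kappa^\top$. Integration along a segment and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:barrier}
\ip{p(s_1)-p(s_2)}{s_1-s_2}\ge\tfrac12|\kappa(s_1)-\kappa(s_2)|^2.
\end{equation}
As the gradient of a convex function, $p$ satisfies \eqref{M2} with $\sigma=1$. Furthermore,
\begin{equation}\label{eq:elem}
0\le\kappa(s)\le|p(s)|,\qquad \ip{p(s)}{s-\hat s}\ge\tfrac14|p(s)|-2\quad\text{if }|\hat s|\le\tfrac12.
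\end{equation}
The first estimate follows from $\mathrm e^{\kappa(s)}=1+\ip{p(s)}{s}$. For the second, distinguish the cases $|s|\ge\frac34$ and $|s|<\frac34$.

Two solutions satisfy $\ip{B(u_1-u_2)}{x_1-x_2}=\ip{u_1-u_2}{e_1-e_2}\le0$. Uniqueness on every interval $[0,T]$ thus follows from \eqref{eq:energy}.

\emph{Step 1: regularized loops.}
Fix $T>0$. Replace $B$ by $B_n=P_nB$, also in the output equation, and replace the data by those of Remark~\ref{rem:reg}. The operators $B_n$ map into $X$, have order $\beta$ uniformly in $n$, and converge to $B$ in $\mathcal L(\R^m,V')$. For large $n$, the value $|s(0)|$ is bounded by a fixed number less than $1$.

For small $\varepsilon>0$, compose $p$ with the radial projection onto the ball of radius $1-\varepsilon$. The right-hand side is then Lipschitz in $(t,x)$, so there is a strong solution $x_n$ on $[0,T]$. Let $T'$ be the first time at which $|s|=1-\varepsilon$, or $T'=T$ if there is none. In Steps 1 and 2 we work on $[0,T']$, write $x$ for $x_n$, and let $\xi(t)\in Mx(t)$ be the selection in the equation. All constants are independent of $n$, $\varepsilon$ and $T'$.

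The range of $\yr$ is relatively compact in the closure of $B^*D(M)$, and $\yr$ is Lipschitz. Hence there are finitely many $v_j\in D(M)$ and $h_0\in(0,1]$, independent of $T$, with the following property. For large $n$ and every interval $I\subset\Rp$ of length at most $h_0$, some $j$ satisfies $\phi|B_n^*v_j-\yr|\le\frac12$ on $I$. On this interval, \eqref{eq:elem} shows that $w=x-v_j$ satisfies
\begin{equation}\label{eq:test}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|w|^2+\ip{\xi-\omega x}{w}+\frac{|p(s)|}{4\phi^2}\le\ip{g_n}{w}+\frac2{\phi^2}.
\end{equation}
By \eqref{M1} and Young's inequality,
\begin{equation}\label{eq:test2}
\tfrac{\mathrm d}{\mathrm dt}|w|^2+c\|w\|^2+\frac{|p(s)|}{2\|\phi\|_\infty^2}\le K(1+|w|^2).
\end{equation}
Gronwall's inequality on consecutive intervals gives a bound $|x|\le R_T$ on $[0,T']$.

\emph{Step 2: a bound for the gain.}
Suppose that $|x|\le R$ on $[0,T']$. We claim that
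\begin{equation}\label{eq:claim}
\kappa(s(t))+\|x(t)\|\le K_R,\qquad\|x(t)-x(r)\|\le K_R|t-r|^{1/2-\beta}
\end{equation}
on this interval, where $K_R$ is also independent of $T$.

Extend $x,y,u,s,\phi,\yr$ to negative times by their initial values, and $\xi$ by $\xi_{0,n}$. On $J=(-\infty,T']$ put $\eta=\xi-B_nu$ and $G=\dot x+\eta$. Then $G=\omega x+g_n$ for positive times and $G=\xi_{0,n}-B_nu(0)$ for negative times. Hence $[G]_\beta\le K_R$. On an interval of length $h$, the change of $|w|^2$ is at most $K_Ro(h)$. Integrating \eqref{eq:test2} over boundedly many subintervals therefore gives
\begin{equation}\label{eq:l1}
\int_{t-h}^t\big(|p(s)|+\|x\|^2\big)\dd r\le K_R(o(h)+h),\qquad t\in J,\ 0<h\le1.
\end{equation}

Let $t_0,\dots,t_4\in J$ lie in an interval of length $\tau\le1$, and let subscripts denote values at these times. We have $u=-p(s)/\phi$ and $y=\yr+s/\phi$, where $|s|<1$ and where $1/\phi$ and $\yr$ are bounded and Lipschitz. Consequently
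\begin{equation}\label{eq:freeze}
\big|\ip{u_2-u_1}{y_3-y_4}-\phi(t_0)^{-2}\ip{p(s_1)-p(s_2)}{s_3-s_4}\big|\le K_0\tau\big(|p(s_1)|+|p(s_2)|\big),
\end{equation}
with $K_0$ depending only on $\phi$ and $\yr$. Set $\mu=K_0|p(s)|$. For $r<t\le r+1$ and $t_0\in\{r,t\}$, estimate \eqref{eq:freeze} gives
\begin{equation}\label{eq:Elow}
E(r,t)\ge\ip{\xi(t)-\xi(r)}{x(t)-x(r)}+\phi(t_0)^{-2}\ip{p(s(t))-p(s(r))}{s(t)-s(r)}.
\end{equation}
By \eqref{M1} and \eqref{eq:barrier}, it follows that
\begin{equation}\label{eq:Ekappa}
E(r,t)\ge c\|x(t)-x(r)\|^2+\frac{|\kappa(s(t))-\kappa(s(r))|^2}{2\|\phi\|_\infty^2}.
\end{equation}
This proves condition (a) of Proposition~\ref{prop:core}.

For $q<r<t\le q+1$, use \eqref{eq:freeze} with $t_0=r$, and then \eqref{M2} for $M$ and for $p$. This yields
\begin{align*}
\ip{\eta(q)-\eta(t)}{x(t)-x(r)}\le{}&\sigma\ip{\xi(r)-\xi(q)}{x(r)-x(q)}\\
&+\phi(r)^{-2}\ip{p(s(r))-p(s(q))}{s(r)-s(q)}\\
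&+(t-q)(\mu(q)+\mu(t)).
\end{align*}
Since $\sigma\ge1$, condition (b) follows from \eqref{eq:Elow} for the pair $(q,r)$ with $t_0=r$. By \eqref{eq:l1}, condition (c) holds with some $\Lambda=\Lambda_R$.

In view of \eqref{eq:core} and \eqref{eq:Ekappa}, Lemma~\ref{lem:camp} applies to $z=(x,\kappa(s))$ in $V\times\R$, with $\theta=\frac12-\beta>0$. The integrals of $\|z\|_{V\times\R}$ over unit intervals are bounded by \eqref{eq:l1} and \eqref{eq:elem}. This proves \eqref{eq:claim}.

\emph{Step 3: passage to the limit.}
Apply \eqref{eq:claim} with $R=R_T$. It bounds $|s|$ away from $1$ independently of $\varepsilon$ and $n$. For a sufficiently small fixed $\varepsilon$, the cut-off is thus never reached, and $T'=T$. The inputs $u_n$ are bounded and equicontinuous, so a subsequence converges uniformly to some $u$. Then $B_nu_n+g_n\to Bu+g$ in $L^2(0,T;V')$. Hence $x_n$ converges to the corresponding solution $x$ in $\mathcal C([0,T];X)\cap L^2(0,T;V)$, and by equicontinuity also in $\mathcal C([0,T];V)$. The feedback law and \eqref{eq:claim} pass to the limit. Since $T$ is arbitrary and solutions are unique, the first statement follows.

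If $\sup_{t\ge0}|x(t)|<R$, then for each $T$ we have $|x_n|\le R$ on $[0,T]$ for large $n$. So \eqref{eq:claim} holds on $\Rp$ with one constant $K_R$. This proves the second statement.

\emph{Step 4: the coercive case.}
Let $\rho=1+\|\yr\|_\infty+\|1/\phi\|_\infty$. For each $T$, Step 3 gives $|B^*x_n|\le\rho$ on $[0,T]$ for large $n$. Inserting \eqref{eq:coer} for the finitely many $v_j$ into \eqref{eq:test}, we obtain $\frac{\mathrm d}{\mathrm dt}|w|^2\le-\delta|w|^2+K$, with constants independent of $T$ and $n$. Thus
\[
|x_n(t)|\le\mathrm e^{-\delta(t-a)/2}|x_n(a)|+K',\qquad 0\le a\le t\le\min\{a+h_0,T\}.
\]
Iteration over consecutive intervals of length $h_0$ gives a bound independent of $T$ and $n$.
\end{proof}

\subsection{Boundary controlled diffusion and a coupled ODE--PDE system}

Consider first \eqref{eq:rd} with $x_0=0$. Let $b_1,\dots,b_m\in L^2(\partial\Omega;\R^N)$ be linearly independent, and put
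\[
u_\partial=\sum_{i=1}^mu_ib_i+g_\partial,\qquad u_\Omega=g_\Omega,\qquad y_i=\int_{\partial\Omega}b_i\cdot x,
\]
where $(g_\Omega,g_\partial)\in L^\infty(\Rp;U)$ is a disturbance.

\begin{cor}
Let $\yr$ and $\phi$ belong to $W^{1,\infty}$, with $\inf\phi>0$ and $\phi(0)|\yr(0)|<1$. Under the assumptions on \eqref{eq:rd} from Section~\ref{sec:rd}, the funnel controller yields a unique global solution. The input is bounded, the state is bounded in $H^1(\Omega;\R^N)$, and $\sup_t\phi(t)|e(t)|<1$.
\end{cor}

\begin{proof}
The control operator and the disturbance have order $\frac14$. Since $\Psi$ is finite on $\mathcal C^1(\overline\Omega;\R^N)$, the domain $D(M)$ is dense in $V$ by Proposition~\ref{prop:class}. Traces are dense in $L^2(\partial\Omega;\R^N)$, so $B^*$ is onto, and $B^*D(M)$ is dense in $\R^m$. Coercivity was shown in the proof of Corollary~\ref{cor:rd}. Hence Theorem~\ref{thm:funnel} applies.
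\end{proof}

The theorem also covers the reactor model of \cite[Section~6]{HHSW}, which has relative degree one:
\[
\left\{
\begin{aligned}
&\partial_tx_I=D\partial_\zeta^2x_I-v\partial_\zeta x_I-\psi x_I+f(x_I),\qquad
\partial_\zeta x_I(0,t)=x_F(t),\quad\partial_\zeta x_I(1,t)=0,\\
&\dot x_F=a_1x_F+a_2u+Rx_I(1,t),\qquad y=x_F,\qquad x_F(0)=1,\quad x_I(\cdot,0)=1.
\end{aligned}\right.
\]

\begin{cor}
Let $D,\psi,a_2>0$ and $v,a_1,R\in\R$. Let $f=f_0-f_1$, where $f_0:\R\to\R$ is bounded and Lipschitz, and $f_1:\R\to\R$ is continuous and nondecreasing with $f_1(0)=0$. Let $\yr,\phi\in W^{1,\infty}$ satisfy $\inf\phi>0$ and $\phi(0)|1-\yr(0)|<1$. Then the funnel controller yields a unique global solution, with bounded input, state bounded in $\R\times H^1(0,1)$, and $\sup_t\phi(t)|e(t)|<1$.
\end{cor}

\begin{proof}
Let $\varrho(\zeta)=\mathrm e^{-v\zeta/D}$. Equip $X=\R\times L^2(0,1)$ with the inner product $x_Fw_F/a_2+\int\varrho x_Iw_I$, and let $V=\R\times H^1(0,1)$ with $\|x\|^2=|x|^2+\int\varrho(x_I')^2$. Put $\Psi(x)=\int\varrho\,W(x_I)$, where $W'=f_1$ and $W(0)=0$, and
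\begin{align*}
\ip{\mathcal Nx-\omega x}{w}={}&\int_0^1\varrho\big(Dx_I'w_I'+\psi x_Iw_I-f_0(x_I)w_I\big)\dd\zeta\\
&+Dx_Fw_I(0)-\frac{a_1x_F+Rx_I(1)}{a_2}\,w_F.
\end{align*}
For large $\omega$, the map $\mathcal N$ is Lipschitz and strongly monotone. We have $\ip{Bu}{w}=uw_F$, so $B$ is bounded and $y=B^*x$. As before, $D(M)$ is dense in $V$. The initial state is $\frac14$-compatible, because point evaluations have order $\frac14$. Finally, if $|x_F|\le\rho$, then the coupling terms and the term with $f_0$ contribute to the left-hand side of \eqref{eq:coer} at most linearly in $\|x\|$. Since $D,\psi>0$ and $\Psi\ge0$, the system is coercive on this set. Theorem~\ref{thm:funnel} gives the claim.
\end{proof}

In particular, the smallness condition used for this model in \cite{HHSW} is not needed, and monotone absorption terms of any growth may be added.

\section{Conclusion and perspectives}\label{sec:concl}

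Under Assumption~\ref{ass} and for compatible initial states, BIBO stability with unbounded input and output operators follows from a bound in the state space, provided that $\beta,\gamma\le\frac12$ and $\beta+\gamma<1$. The estimate depends on $M$ only through its constants of strong monotonicity and angle-boundedness. It can therefore absorb the singular funnel feedback, which gives a funnel theorem without relative degree for collocated systems satisfying Assumption~\ref{ass:f}.

Several cases are not covered. Dirichlet control of the heat equation on $L^2(\Omega)$ has order larger than $\frac12$, so by Theorem~\ref{thm:range} a uniform estimate at that order needs more than convexity of the potential. The funnel theorem leaves open the order $\beta=\frac12$ and non-collocated boundary outputs. It would also be of interest to know how far angle-boundedness can be relaxed when both the input and the output space are finite-dimensional.

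\end{document}
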